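\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{myexample}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}

\title{Fixed-Time and Arbitrarily Fast Stabilization of Switched Linear Systems under Graph Constraints and Partial Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
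For discrete-time switched linear systems under arbitrary switching and state feedback, arbitrarily fast exponential stabilizability was recently shown to be equivalent to fixed-time stabilizability. We determine what becomes of this equivalence when the switching is constrained by a finite graph and the controller receives only a noise-free output and partial, or no, information on the mode. Controllers may be discontinuous and have memory. We first characterize fixed-time stabilizability by a set recursion, which terminates although its sets need not be subspaces. We then prove that every exponential rate is attainable if and only if there is a single time $T$ at which the state can be reduced by any prescribed factor, with an overshoot independent of that factor. Fixed-time and arbitrarily fast stabilizability are both decidable for rational data. They coincide when the mode is measured, and in the previously known setting. Examples show that they differ in general, that $T$ can be exponential in the size of the graph, and that the graph cannot be replaced by an arbitrary closed shift-invariant constraint.
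\end{abstract}

\section{Introduction}

Let $A_j\in\R^{n\times n}$, $B_j\in\R^{n\times m}$ and $C_j\in\R^{r\times n}$ be indexed by the modes $j\in\cM:=\{1,\dots,M\}$. This paper concerns the switched system
\begin{equation}\label{eq:sys}
x(t+1)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad y(t)=C_{\sigma(t)}x(t),\qquad \eta(t)=h(\sigma(t)),\qquad t\in\N.
\end{equation}
The switching signal $\sigma$ is a disturbance. It ranges over the set $\cS$ of all infinite paths of a directed graph $\cG$ on $\cM$ in which every vertex has a successor. The controller receives the output $y$ and the \emph{label} $\eta$, where $h$ is a given map on $\cM$. An injective $h$ gives mode-dependent control, and a constant $h$ gives mode-independent control.

Stabilization against an external switching signal has mostly been studied through Lyapunov functions. Path-dependent controllers are designed in \cite{LeeDullerud}, and the best attainable decay rate, or \emph{minimal growth rate}, is analyzed in \cite{Hu}. For arbitrary switching and state feedback, stabilizability is characterized by convex conditions in \cite{LimaConvex}, and \cite{LimaMemory} shows that controller memory is not needed. Without inputs, the minimal growth rate is the joint spectral radius, which vanishes exactly when all long products vanish \cite{Jungers}. Under graph constraints, the vanishing of all long products can be tested in polynomial time \cite{Philippe}. With partial measurements, pathwise observability is known to be decidable \cite{BabaaliPath,JKH}, finite-time output feedback is studied for single-input single-output systems in \cite{Weiss}, and controllers based on the set of mode sequences consistent with the data are synthesized in \cite{Rutledge}.

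The closest work is \cite{Source}. Its main result \cite[Theorem~4]{Source} states that the minimal growth rate is zero if and only if the state can be brought to the origin in fixed time. It assumes that $\cG$ is complete, that $y=x$, and that $h$ is injective or constant. Constrained switching is left there as future work.

We remove all three assumptions. Theorem~\ref{thm:main} shows that the minimal growth rate of \eqref{eq:sys} is zero if and only if the system is \emph{almost fixed-time stabilizable}: there is one time $T$ at which the state can be made arbitrarily small, with uniformly bounded overshoot. The theorem also gives a finite linear-algebraic test. The word ``almost'' can be deleted in the setting of \cite{Source}, and also for any graph and any output when the mode is measured. It cannot be deleted in general. An input that reveals the mode also moves the state, and it may be impossible to undo that motion exactly. We therefore characterize exact fixed-time stabilizability separately (Theorem~\ref{thm:fts}). Its recursion involves sets that are not subspaces, and it terminates because of an ascending chain condition that we prove for these sets.

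Several ingredients are borrowed. The subspace recursion and the one-step lower bound of Section~\ref{sec:linear} adapt arguments of \cite{Source}. Tracking a set of consistent hypotheses is standard in games of incomplete information \cite{Reif,Rutledge}. The use of generic inputs to tell modes apart is known from \cite{BabaaliObs,Baglietto}. Lemma~\ref{lem:recon} is a counterpart, for reconstruction of the current state on a graph, of the observability results in \cite{BabaaliPath,JKH}.

Section~\ref{sec:prel} contains the definitions and a description of \eqref{eq:sys} in terms of measured data. Fixed-time stabilization is treated in Section~\ref{sec:fts} and arbitrarily fast convergence in Section~\ref{sec:acr}. Section~\ref{sec:ex} gives three examples that delimit the results, and Section~\ref{sec:concl} lists open questions.

\medskip\noindent
\textbf{Notation:} The set $\N$ contains $0$, and $\|\cdot\|$ and $\dist$ are Euclidean. The preimage of $X$ under $A$ is written $A^{-1}X$. A \emph{word} $w=w_0\cdots w_{k-1}$ is a nonempty finite path in $\cG$, and $A_w:=A_{w_{k-1}}\cdots A_{w_0}$. A \emph{factor} of a word or signal is a nonempty block of consecutive letters. We write $w^k$ and $w^\infty$ for repetitions of $w$.

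\section{Preliminaries}\label{sec:prel}

A \emph{controller} is any sequence of maps
\[
u(t)=\varphi_t\big(y(0),\dots,y(t),\eta(0),\dots,\eta(t)\big).
\]
It can recompute its own past inputs. It is \emph{linear} if each $\varphi_t$ is linear in the outputs for fixed labels. The closed-loop state is denoted by $\Phi_\sigma(t,x_0)$.

\begin{defn}\label{def:rate}
A rate $\rho>0$ is \emph{attainable} if some controller and some $\gamma>0$ give $\|\Phi_\sigma(t,x_0)\|\le\gamma\rho^t\|x_0\|$ for all $t\in\N$, $x_0\in\R^n$ and $\sigma\in\cS$. The \emph{minimal growth rate} $\rho_*$ is the infimum of the attainable rates.
\end{defn}

\begin{defn}\label{def:fts}
We call system \eqref{eq:sys}
\begin{enumerate}
\item \emph{Fixed-Time Stabilizable (FTS)} if some controller and some $T\in\N$ give $\Phi_\sigma(t,x_0)=0$ for all $t\ge T$, $x_0\in\R^n$ and $\sigma\in\cS$;
\item \emph{Almost Fixed-Time Stabilizable (AFTS)} if there are $T\ge1$ and $\gamma>0$ such that, for every $\varepsilon>0$, some controller gives
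\[
\|\Phi_\sigma(T,x_0)\|\le\varepsilon\|x_0\|,\qquad \max_{t\le T}\|\Phi_\sigma(t,x_0)\|\le\gamma\|x_0\|,\qquad\forall x_0\in\R^n,\ \forall\sigma\in\cS.
\]
\end{enumerate}
\end{defn}

\begin{fact}\label{fact:restart}
If \eqref{eq:sys} is AFTS, then for every positive sequence $(\varepsilon_t)$ some controller gives $\|x(t)\|\le\gamma\|x_0\|$ for $t<T$ and $\|x(t)\|\le\varepsilon_t\|x_0\|$ for all $t\ge T$. In particular, $\rho_*=0$.
\end{fact}
\begin{proof}
Since $\cS$ is shift-invariant, a controller can be restarted at any time. At time $kT$, start one whose accuracy $\varepsilon$ is at most $1$ and at most $\varepsilon_t/\gamma$ for all $(k+1)T\le t<(k+2)T$. This gives the bounds. Taking $\varepsilon_t=\rho^t$ shows that every $\rho>0$ is attainable.
\end{proof}

Two special situations will allow stronger conclusions.
\begin{enumerate}[label=(H\arabic*)]
\item The label $h(j)$ determines $C_j$, and on the arcs $i\to j$ of $\cG$ the pair $(h(i),h(j))$ determines $(A_i,B_i)$.
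\item The switching is arbitrary, that is, $\cS=\cM^\N$, and $C_j=I$ for all $j$.
\end{enumerate}

\begin{rem}
Distinct modes may share their matrices and labels. Taking as modes the transitions of a finite automaton with all states initial, or its paths of a fixed length, one can model dwell-time constraints and mode measurements with a fixed delay or preview. Condition (H1) covers mode-dependent output feedback. If $C_j$ is constant, it also covers a mode measured one step late. Condition (H2) contains both settings of \cite{Source}.
\end{rem}

Both stabilization problems require the state to be recoverable from recent data once the modes are given. Call $\ell\in\N$ a \emph{reconstruction horizon} if, along every word $v_0\cdots v_\ell$, every solution with zero input and $y(0)=\dots=y(\ell)=0$ has $x(\ell)=0$. Under state feedback one can take $\ell=0$. For a word $w$ with $k$ letters, let $\cN(w)$ be the subspace of initial states whose zero-input solution along $w$ has $y(0)=\dots=y(k-1)=0$. Thus
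\begin{equation}\label{eq:N}
\cN(ab)=\cN(a)\cap A_a^{-1}\cN(b).
\end{equation}
Call $w$ \emph{blind} if $A_w\cN(w)\ne\{0\}$. By \eqref{eq:N}, every factor of a blind word is blind.

\begin{lemma}\label{lem:recon}
Exactly one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item there is a reconstruction horizon;
\item there is a word $w$ such that $w^\infty\in\cS$ and $w^n$ is blind.
\end{enumerate}
In case (ii), system \eqref{eq:sys} is not FTS and $\rho_*>0$.
\end{lemma}
\begin{proof}
Assume (ii). The subspace $\cN(w^n)=\bigcap_{i<n}(A_w^{i})^{-1}\cN(w)$ is $A_w$-invariant by the Cayley--Hamilton theorem. Since $A_w^n$ does not vanish on it, the restriction of $A_w$ has a nonzero eigenvalue. Hence some $x_0$ has a zero-input solution $\bar x$ along $w^\infty$ with zero output and $\limsup_t\|\bar x(t)\|^{1/t}>0$. This solution never vanishes, which excludes (i). Under any controller, the closed-loop solutions from $x_0$ and from $0$ along $w^\infty$ have the same outputs and inputs, by induction on $t$. Their difference is $\bar x$, so the system is not FTS and $\rho_*>0$.

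Now assume that (i) fails, so that there are blind words of every length. The signals all of whose factors are blind form a closed shift-invariant set, which is nonempty by K\"onig's lemma. Every such set contains a uniformly recurrent signal $\sigma$, meaning that each factor of $\sigma$ recurs with bounded gaps \cite[Chapter~1]{Furstenberg}.

Choose a factor $a$ of $\sigma$ for which $\cN:=\cN(a)$ has the least dimension. By \eqref{eq:N}, $\cN(b)=\cN$ for every factor $b$ of $\sigma$ that begins with $a$. Let $t_0<t_1<\cdots$ be the starting times of the occurrences of $a$, and put $b_i=\sigma(t_i)\cdots\sigma(t_{i+1}-1)$. The factor $b_ia$ begins with $a$, so \eqref{eq:N} gives
\[
\cN\subseteq\cN(b_i),\qquad A_{b_i}\cN\subseteq\cN.
\]
For all large $k$, the factor $b_0\cdots b_k$ is blind and begins with $a$, so $A_{b_k}\cdots A_{b_0}$ does not vanish on $\cN$.

Levitzki's theorem states that a semigroup of nilpotent operators on a finite-dimensional space is simultaneously triangularizable \cite[Section~2.1]{Radjavi}. In such a semigroup all sufficiently long products vanish. Hence there is a concatenation $w$ of words $b_i$ such that $A_w|_\cN$ is not nilpotent. Each $b_i$ begins with the first letter of $a$ and can be followed by that letter, so $w^\infty\in\cS$. Finally $\cN\subseteq\cN(w^n)$ and $A_w^n\cN\neq\{0\}$, which proves (ii).
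\end{proof}

Whenever a reconstruction horizon $\ell$ exists, we fix one and use the following objects. A \emph{window} is a word $v=v_0\cdots v_\ell$, and $\cV$ is the set of windows. At a time $t\ge\ell$, a solution has the window $v(t)=\sigma(t-\ell)\cdots\sigma(t)$ and the \emph{record}
\[
z(t)=\big(y(t-\ell),\dots,y(t),u(t-\ell),\dots,u(t-1)\big).
\]
The controller knows the record, but it may not know the window. The records of all solutions along $v$ form a subspace $Z_v$ of dimension at most $d:=n+\ell m$. By the choice of $\ell$, there is a unique linear map $H_v:Z_v\to\R^n$ sending the record of each such solution to its final state.

An \emph{edge} is a pair $e=(v,j)$ such that $v_\ell\to j$ is an arc of $\cG$. Put $e^-=v$, $e^+=v_1\cdots v_\ell j$ and $h(e)=h(j)$. Let $F_e:Z_{e^-}\times\R^m\to Z_{e^+}$ be the linear map that appends the input $u$ and the output $C_j(A_{v_\ell}H_vz+B_{v_\ell}u)$ to the record $z$, and then deletes the oldest input and output. By construction,
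\begin{equation}\label{eq:lift}
H_{e^+}F_e(z,u)=A_{v_\ell}H_vz+B_{v_\ell}u,\qquad\text{and the last output in $z$ is } C_{v_\ell}H_vz.
\end{equation}
A \emph{belief} is a nonempty set $\Gamma\subseteq\cV$ of windows that have the same sequence of labels. An edge $e$ \emph{leaves} $\Gamma$ if $e^-\in\Gamma$. Set
\[
Z_\Gamma=\bigcap_{v\in\Gamma}Z_v,\qquad W_0(\Gamma)=\{z\in Z_\Gamma: H_vz=0\ \text{ for all } v\in\Gamma\}.
\]
A \emph{play} is a sequence $(\Gamma_t,z_t,u_t)_{t\in\N}$ with $z_t\in Z_{\Gamma_t}$, such that every window in $\Gamma_{t+1}$ equals $e^+$ for some edge $e$ leaving $\Gamma_t$ with $F_e(z_t,u_t)=z_{t+1}$. Let $y_t$ be the last output in $z_t$, and let $\eta_t$ be the last label of the windows in $\Gamma_t$. The play \emph{follows} a controller $\varphi$ if $u_t=\varphi_t(y_0,\dots,y_t,\eta_0,\dots,\eta_t)$ for all $t$.

\begin{lemma}\label{lem:play}
Suppose a play follows $\varphi$. For every $t$ and every $v\in\Gamma_t$, there are $v^0\in\Gamma_0$ and $\sigma\in\cS$ such that, under $\varphi$,
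\[
\Phi_\sigma(t,H_{v^0}z_0)=H_vz_t.
\]
\end{lemma}
\begin{proof}
Working backwards from $v^t=v$, choose edges $e_s$ from $v^s\in\Gamma_s$ to $v^{s+1}$ with $F_{e_s}(z_s,u_s)=z_{s+1}$. Let $\sigma(s)$ be the last letter of $v^s$ for $s\le t$, and extend this path to a signal in $\cS$. By \eqref{eq:lift}, the states $x(s)=H_{v^s}z_s$ solve \eqref{eq:sys} with inputs $u_s$, outputs $y_s$ and labels $\eta_s$. Since the play follows $\varphi$, this is the closed-loop solution.
\end{proof}

\section{Fixed-Time Stabilization}\label{sec:fts}

We first treat (H1) and (H2), where subspaces and linear feedback suffice, and then the general case. The subspace recursion is formulated so that Section~\ref{sec:acr} can reuse it.

\subsection{Linear-Feedback Case}\label{sec:linear}

\begin{defn}\label{def:arena}
An \emph{arena} is a finite set $\cQ$ of nodes. Each node $q$ has a belief $\Gamma_q$, a subspace $R_q\subseteq Z_{\Gamma_q}$, and a finite nonempty set of \emph{moves}. A move $c$ leads to a node $qc\in\cQ$ and carries a linear map $F_c:R_q\times\R^m\to R_{qc}$. We require every window in $\Gamma_{qc}$ to equal $e^+$ for some edge $e$ leaving $\Gamma_q$ with $F_e=F_c$ on $R_q\times\R^m$.
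\end{defn}

On an arena, set $E_0(q)=R_q\cap W_0(\Gamma_q)$ and
\begin{equation}\label{eq:E}
E_{k+1}(q)=\{z\in R_q:\ \exists u\in\R^m \text{ such that } F_c(z,u)\in E_k(qc)\text{ for every move $c$ at $q$}\}.
\end{equation}

\begin{fact}\label{fact:E}
The sets $E_k(q)$ are subspaces, non-decreasing in $k$. There is $p\le d|\cQ|$ such that $E_k(q)=E_p(q)$ for all $k\ge p$ and all $q$.
\end{fact}
\begin{proof}
By induction, each $E_{k+1}(q)$ is the projection of a subspace. By \eqref{eq:lift} and Definition~\ref{def:arena}, $z\in E_0(q)$ implies $F_c(z,0)\in E_0(qc)$. Hence $E_0(q)\subseteq E_1(q)$, and monotonicity follows by induction. The integer $\sum_q\dim E_k(q)\le d|\cQ|$ increases strictly until the recursion reaches a fixed point.
\end{proof}

Call the arena \emph{full} if $E_p(q)=R_q$ for all $q$.

\begin{lemma}\label{lem:arena}
Let $\cQ$ be an arena.
\begin{enumerate}[label=(\roman*)]
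\item If $\cQ$ is full, there are linear maps $K_q:R_q\to\R^m$ such that, for any $z_0\in R_{q_0}$ and any moves $q_{t+1}=q_tc_t$, the sequence $z_{t+1}=F_{c_t}(z_t,K_{q_t}z_t)$ satisfies $z_t\in E_0(q_t)$ for all $t\ge p$.
\item If $\cQ$ is not full, then \eqref{eq:sys} is not FTS and $\rho_*>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take a basis of $R_q$ adapted to $E_0(q)\subseteq\dots\subseteq E_p(q)$. Let $K_q$ vanish on $E_0(q)$, and let it send each basis vector in $E_{k+1}(q)\setminus E_k(q)$ to an input provided by \eqref{eq:E}. Then $z\mapsto F_c(z,K_qz)$ maps $E_{k+1}(q)$ into $E_k(qc)$, and $E_0(q)$ into $E_0(qc)$.

(ii) For $z\in R_q$ define
\[
\nu_q(z)=\inf_{u\in\R^m}\max_c\ \dist\big(F_c(z,u),E_p(qc)\big).
\]
This is the distance from a linear image of $z$ to a subspace of the finite-dimensional normed space $\prod_cR_{qc}/E_p(qc)$. So the infimum is attained, and $\nu_q$ is a seminorm with kernel $E_{p+1}(q)=E_p(q)$. Likewise, $\max_{v\in\Gamma_q}\|H_vz\|$ is a seminorm on $R_q$ with kernel $E_0(q)\subseteq E_p(q)$. Since $\cQ$ is finite, there are $\alpha,\beta>0$ such that, for all $q$ and $z\in R_q$,
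\[
\nu_q(z)\ge\alpha\dist(z,E_p(q)),\qquad \max_{v\in\Gamma_q}\|H_vz\|\ge\beta\dist(z,E_p(q)).
\]
Choose $q_0$ and $z_0\in R_{q_0}$ with $\dist(z_0,E_p(q_0))=1$, and let $\varphi$ be any controller. Build a play that follows $\varphi$, with beliefs $\Gamma_{q_t}$, by answering each input $u_t$ with a move $c$ that maximizes $\dist(F_c(z_t,u_t),E_p(q_tc))$. Then $\dist(z_t,E_p(q_t))\ge\alpha^t$, and Lemma~\ref{lem:play} gives
\[
\max_{v\in\Gamma_{q_0}}\ \max_{\sigma\in\cS}\ \|\Phi_\sigma(t,H_vz_0)\|\ge\beta\alpha^t,\qquad\forall t\in\N.
\]
Thus the system is not FTS, and $\rho_*\ge\alpha$.
\end{proof}

Under (H1), $Z_v$ and $H_v$ depend only on the labels of $v$, and $F_e$ depends only on the labels of $e^-$ and on $h(e)$. The \emph{associated arena} has all beliefs $\Gamma$ as nodes, with $R_\Gamma=Z_\Gamma$. Its moves at $\Gamma$ are the labels of the edges leaving $\Gamma$. The move $\eta$ leads to $\{e^+:e^-\in\Gamma,\ h(e)=\eta\}$ and carries the common map $F_e$ of these edges.

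Under (H2), take $\ell=0$, so that $z=x$. The \emph{associated arena} has the labels $\eta\in h(\cM)$ as nodes, with $\Gamma_\eta=h^{-1}(\eta)$ and $R_\eta=\R^n$. Its moves at $\eta$ are the pairs $(i,\eta')$ with $h(i)=\eta$. Such a move leads to $\eta'$ and carries the map $(x,u)\mapsto A_ix+B_iu$. Definition~\ref{def:arena} is satisfied because every mode is a successor of $i$.

\begin{thm}\label{thm:linear}
Assume (H1) or (H2). If there is a reconstruction horizon and the associated arena is full, then \eqref{eq:sys} is FTS by a linear controller, which under (H2) has the static form $u(t)=K_{\eta(t)}x(t)$. Otherwise, \eqref{eq:sys} is not FTS and $\rho_*>0$.
\end{thm}
\begin{proof}
The second assertion follows from Lemmas~\ref{lem:recon} and~\ref{lem:arena}(ii). For the first, apply $u(t)=0$ for $t<\ell$. At time $\ell$, start at the node whose belief consists of all windows with the observed labels, and apply $u(t)=K_qz(t)$ from then on. In both arenas the new label determines the next node, the true window stays in the current belief, and the record is updated by the map of a move leading to that node. Lemma~\ref{lem:arena}(i) gives $x(t)=H_{v(t)}z(t)=0$ for $t\ge\ell+p$.
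\end{proof}

\subsection{General Case}

In general, what the controller learns about the mode depends on the record and on the input. Let $z\in Z_\Gamma$ and $u\in\R^m$, and let $e$ leave $\Gamma$. If $e$ occurs, the windows consistent with the new measurements form the belief
\[
\Gamma[e,z,u]=\{f^+:\ f^-\in\Gamma,\ h(f)=h(e),\ F_f(z,u)=F_e(z,u)\},
\]
and $F_e(z,u)\in Z_{\Gamma[e,z,u]}$. Starting from $W_0(\Gamma)$, define
\begin{equation}\label{eq:W}
\begin{aligned}
U_k(\Gamma)&=\{(z,u)\in Z_\Gamma\times\R^m:\ F_e(z,u)\in W_k(\Gamma[e,z,u])\text{ for every $e$ leaving $\Gamma$}\},\\
W_{k+1}(\Gamma)&=\{z:\ (z,u)\in U_k(\Gamma)\text{ for some }u\}.
\end{aligned}
\end{equation}
These sets need not be subspaces. For instance, take $x^+=(0,\,x_1,\,sx_2+u)$ and $y=x$, with an unknown constant mode $s=\pm1$. The first step reveals $s$ exactly when $x_2\ne0$, and so
\[
W_2(\{-1,1\})=\{x:x_2\ne0\}\cup\{x:x_1=0\}.
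\]
A dimension count therefore does not show that \eqref{eq:W} terminates. We use two weaker properties instead.

A \emph{cell} is a set $D=L\setminus(L_1\cup\dots\cup L_s)$, where $L$ is a subspace, $s\ge0$, and the $L_i$ are proper subspaces of $L$. It is dense in $L$. A set is \emph{constructible} if it is a Boolean combination of finitely many subspaces or, equivalently, a finite union of cells. A set $W$ is \emph{generically linear} if $0\in W$ and, for all $z,z'\in W$, one has $z+\lambda z'\in W$ for all but finitely many $\lambda\in\R$.

Let $\pi$ be a linear map and $z\in\pi L$. The affine space $L\cap\pi^{-1}\{z\}$ either lies in some $L_i$ or meets $D$ in a dense subset. Consequently,
\begin{equation}\label{eq:proj}
\pi D=\pi L\ \setminus\bigcup_{i:\ L\cap\ker\pi\subseteq L_i}\pi L_i,
\end{equation}
so linear images of constructible sets are constructible. The same density, applied near a linear right inverse of $\pi|_L$, gives a constant $\gamma_D$ such that
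\begin{equation}\label{eq:select}
\text{every nonzero $z\in\pi D$ has a preimage in $D$ of norm at most $\gamma_D\|z\|$.}
\end{equation}

\begin{fact}\label{fact:W}
For all $k$ and all beliefs $\Gamma'\subseteq\Gamma$:
\begin{enumerate}[label=(\roman*)]
\item $W_k(\Gamma)\subseteq W_{k+1}(\Gamma)$ and $W_k(\Gamma)\subseteq W_k(\Gamma')$;
\item $W_k(\Gamma)$ and $U_k(\Gamma)$ are constructible;
\item $W_k(\Gamma)$ is generically linear.
\end{enumerate}
\end{fact}
\begin{proof}
Each part is proved by induction on $k$, simultaneously for all beliefs.

(i) By \eqref{eq:lift}, $z\in W_0(\Gamma)$ implies $(z,0)\in U_0(\Gamma)$. This gives the first inclusion for $k=0$, and \eqref{eq:W} propagates it. The second inclusion is clear for $k=0$. It propagates because $\Gamma'[e,z,u]\subseteq\Gamma[e,z,u]$ for every $e$ leaving $\Gamma'$.

(ii) The set $W_0(\Gamma)$ is a subspace. The set $U_k(\Gamma)$ is a Boolean combination of subspaces $\ker(F_f-F_e)$ and of sets $F_e^{-1}W_k(\Gamma'')$, taken inside $Z_\Gamma\times\R^m$. Its projection $W_{k+1}(\Gamma)$ is constructible by \eqref{eq:proj}.

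(iii) The case $k=0$ is clear, and all the sets contain $0$ by (i). Let $(z,u),(z',u')\in U_k(\Gamma)$, and put $(z_\lambda,u_\lambda)=(z+\lambda z',u+\lambda u')$. Fix an edge $e$ leaving $\Gamma$, and consider the edges $f$ leaving $\Gamma$ with $h(f)=h(e)$. Let $\Gamma^\circ$ consist of the windows $f^+$ of those $f$ for which $F_f-F_e$ vanishes at both $(z,u)$ and $(z',u')$. For each remaining $f$, the map $F_f-F_e$ vanishes at $(z_\lambda,u_\lambda)$ for at most one $\lambda$. Hence $\Gamma[e,z_\lambda,u_\lambda]=\Gamma^\circ$ for all but finitely many $\lambda$.

The belief $\Gamma^\circ$ is contained in both $\Gamma[e,z,u]$ and $\Gamma[e,z',u']$. By (i), the points $F_e(z,u)$ and $F_e(z',u')$ lie in $W_k(\Gamma^\circ)$. By the induction hypothesis, so does $F_e(z_\lambda,u_\lambda)$ for all but finitely many $\lambda$. There are finitely many edges, so $z_\lambda\in W_{k+1}(\Gamma)$ for all but finitely many $\lambda$.
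\end{proof}

\begin{lemma}\label{lem:acc}
In a finite-dimensional real vector space, every non-decreasing sequence $(X_k)$ of constructible, generically linear sets is eventually constant.
\end{lemma}
\begin{proof}
We use induction on the dimension, the case of dimension zero being trivial. If $z,z'\in X_k$, then $z+\lambda z'$ lies in the closure $\overline{X_k}$ for every $\lambda$. Passing to limits shows that $\overline{X_k}$ is a subspace. These subspaces are nested, so they equal a fixed subspace $L$ for all $k\ge k_0$.

The space $L$ is the union of the closures of finitely many cells contained in $X_{k_0}$. A real vector space is not a finite union of proper subspaces, so one of these cells has the form $D=L\setminus(L_1\cup\dots\cup L_s)$. Therefore
\[
X_k=D\cup\bigcup_{i=1}^s(X_k\cap L_i),\qquad k\ge k_0.
\]
For each $i$, the sets $X_k\cap L_i$ are non-decreasing, constructible and generically linear, and $\dim L_i<\dim L$. By the induction hypothesis, each of these $s$ sequences is eventually constant.
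\end{proof}

There are finitely many beliefs. By Fact~\ref{fact:W} and Lemma~\ref{lem:acc}, there is thus an index $\bar p$ with $W_{\bar p+1}(\Gamma)=W_{\bar p}(\Gamma)$ for all $\Gamma$. The recursion \eqref{eq:W} is stationary from that index on.

\begin{thm}\label{thm:fts}
System \eqref{eq:sys} is FTS if and only if it has a reconstruction horizon and $W_{\bar p}(\Gamma)=Z_\Gamma$ for every belief $\Gamma$. In that case there are a controller and a constant $\gamma$ such that $x(t)=0$ for $t\ge\ell+\bar p$ and $\|x(t)\|\le\gamma\|x_0\|$ for all $t$. In particular, FTS implies AFTS.
\end{thm}
\begin{proof}
\textbf{Sufficiency.} Apply $u(t)=0$ for $t<\ell$. Let $\Gamma$ be the set of windows $v$ that have the observed labels and satisfy $z(\ell)\in Z_v$. It contains the true window, and $z(\ell)\in Z_\Gamma=W_{\bar p}(\Gamma)$.

When the current record $z$ lies in $W_{k+1}(\Gamma)$, apply an input $u$ with $(z,u)\in U_k(\Gamma)$, taking $u=0$ if $z=0$. By \eqref{eq:select}, we can ensure $\|u\|\le\gamma_0\|z\|$, with one constant $\gamma_0$ for all $k<\bar p$ and all $\Gamma$. If $e$ is the true edge, the new label and record determine $\Gamma[e,z,u]$. This belief contains the new true window, and the new record lies in $W_k(\Gamma[e,z,u])$. After $\bar p$ such steps the record lies in $W_0$ of the current belief, so $x=0$. Apply zero input afterwards. The overshoot bound follows from $\|u\|\le\gamma_0\|z\|$ and the finiteness of the horizon.

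\textbf{Necessity.} A reconstruction horizon exists by Lemma~\ref{lem:recon}. Suppose that $z_0\in Z_{\Gamma_0}\setminus W_{\bar p}(\Gamma_0)$, and let $\varphi$ be any controller. If $z\in Z_\Gamma$ is not in $W_{\bar p}(\Gamma)=W_{\bar p+1}(\Gamma)$, then for each $u$ some edge $e$ leaving $\Gamma$ has $F_e(z,u)\notin W_{\bar p}(\Gamma[e,z,u])$. We can therefore build a play that follows $\varphi$ and satisfies $z_t\notin W_{\bar p}(\Gamma_t)\supseteq W_0(\Gamma_t)$ for all $t$. By Lemma~\ref{lem:play}, at every time $t$ some closed-loop solution is nonzero. Hence the system is not FTS.
\end{proof}

\section{Arbitrary Convergence Rate}\label{sec:acr}

If a small terminal error is allowed, the controller can perturb its inputs and so tell apart any two edges that act differently on the records it can reach. We first show that this information is described by a finite arena.

Given a reconstruction horizon $\ell$, set $\kappa=\ell+d|\cV|$ and $\tau=\kappa+\ell$. Consider the null-controllability condition
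\begin{equation}\label{eq:NC}
\text{for every $\sigma\in\cS$ and $x_0\in\R^n$, some input sequence gives $x(\kappa)=0$.}
\end{equation}

An \emph{information state} is a pair $q=(\Gamma,R)$, where $\Gamma$ is a belief and $R$ is a subspace of $Z_\Gamma$. Two edges $e,f$ leaving $\Gamma$ are equivalent at $q$ if $h(e)=h(f)$ and $F_e=F_f$ on $R\times\R^m$. The \emph{moves} at $q$ are the equivalence classes. A move $c$ carries the common label and the common restriction $F_c$ of its edges, and it leads to the information state
\[
qc=\big(\{e^+:e\in c\},\ F_c(R\times\R^m)\big).
\]
In general there are infinitely many information states. For a word $w$ with $\tau+1$ letters, let $R^w$ be the subspace of final records of all solutions along $w$, with arbitrary initial state and inputs. Let $\cQ_*$ be the set of information states $(\Gamma,R)$ such that every $v\in\Gamma$ is a suffix of some such word $w$ with $R^w=R$. Then $|\cQ_*|\le2^{|\cV|}M^{\tau+1}$.

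\begin{lemma}\label{lem:finite}
Assume \eqref{eq:NC}. Then $\cQ_*$ is closed under moves, and hence is an arena. Moreover, every sequence of $\tau$ moves from any information state ends in $\cQ_*$.
\end{lemma}
\begin{proof}
Let $w$ have $\tau+1$ letters, let $w'$ be a word with suffix $w$, and let $X\subseteq\R^n$ be nonempty. We claim that the final records of the solutions along $w'$ that start in $X$ form exactly $R^w$.

One inclusion is clear. For the other, let $\bar x$ be a solution along $w$, and let $x'$ be a state reached from $X$ at the instant when $w$ begins. By \eqref{eq:NC}, some solution along $w$ starts at $x'-\bar x(0)$ and has zero state and input from time $\kappa$ on. Its final record is zero. Adding it to $\bar x$ gives a solution from $x'$ with the same final record as $\bar x$. This proves the claim.

Let $(\Gamma,R)\in\cQ_*$, and let $e=(v,j)$ belong to a move $c$. Write $R=R^w$ with $w$ ending in $v$. Then $F_c(R\times\R^m)$ is the set of final records along $wj$. By the claim it equals $R^{\tilde w}$, where $\tilde w$ consists of the last $\tau+1$ letters of $wj$. Since $\tilde w$ ends in $e^+$ and $e\in c$ was arbitrary, the move stays in $\cQ_*$.

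Finally, suppose that moves $c_0,\dots,c_{\tau-1}$ lead from $(\Gamma,R)$ to $(\Gamma',R')$, and let $v^\tau\in\Gamma'$. Working backwards, choose edges $e_s\in c_s$ from $v^s$ to $v^{s+1}$. The last letters of $v^0,\dots,v^\tau$ form a word $w$, which ends in $v^\tau$ because $\tau\ge\ell$. By \eqref{eq:lift}, $R'$ is the set of final records of the solutions along $w$ that start in $H_{v^0}R$. The claim gives $R'=R^w$, so $(\Gamma',R')\in\cQ_*$.
\end{proof}

The main result can now be stated.

\begin{thm}\label{thm:main}
For system \eqref{eq:sys}, the following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\rho_*=0$;
\item the system is AFTS;
\item there is a reconstruction horizon, condition \eqref{eq:NC} holds, and the arena $\cQ_*$ is full.
\end{enumerate}
In (ii) one can take $T\le\ell+\tau+d\,2^{|\cV|}M^{\tau+1}$. Under state feedback this gives $T\le nM+n2^MM^{nM+1}$.

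If (H1) or (H2) holds, the three statements are also equivalent to FTS, and to FTS by a linear controller.
\end{thm}

The proof requires one more lemma, which constructs the controller.

\begin{lemma}\label{lem:probe}
Assume statement (iii) of Theorem~\ref{thm:main}, and let $p$ be the index given by Fact~\ref{fact:E} for $\cQ_*$. Then \eqref{eq:sys} is AFTS with $T=\ell+\tau+p$.
\end{lemma}
\begin{proof}
For $q\in\cQ_*$ take $K_q$ from Lemma~\ref{lem:arena}(i), and set $K_q=0$ at all other information states. Put $J=\tau+p$ and fix $\varepsilon\in(0,1]$.

Apply $u(t)=0$ for $t<\ell$, and let $\zeta=z(\ell)$. If $\zeta=0$, then $x(\ell)=0$ and we keep the input at zero. Otherwise set $q_0=(\Gamma,\R\zeta)$, where $\Gamma$ consists of the windows $v$ that have the observed labels and satisfy $\zeta\in Z_v$.

\emph{Choice of a perturbation.} For $\lambda\in\R$, $\delta=(\delta_0,\dots,\delta_{J-1})\in\R^{mJ}$ and any sequence of moves $c_0,\dots,c_{J-1}$ from $q_0$, define
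\begin{equation}\label{eq:probe}
z_0=\lambda\zeta,\qquad u_s=K_{q_s}z_s+\delta_s,\qquad z_{s+1}=F_{c_s}(z_s,u_s),\qquad q_{s+1}=q_sc_s.
\end{equation}
For fixed moves and $s<J$, the linear map $(\lambda,\delta_0,\dots,\delta_s)\mapsto(z_s,u_s)$ is onto $R_{q_s}\times\R^m$. This is clear for $s=0$. It passes from $s$ to $s+1$ because $R_{q_{s+1}}=F_{c_s}(R_{q_s}\times\R^m)$ and $\delta_{s+1}$ is free.

Let $c\ne c'$ be moves at $q_s$ with the same label. Then $F_c\ne F_{c'}$, so
\begin{equation}\label{eq:sep}
(\lambda,\delta)\mapsto F_c(z_s,u_s)-F_{c'}(z_s,u_s)
\end{equation}
is a nonzero linear map. It cannot vanish on the whole hyperplane $\lambda=1$. The vectors $\delta$ for which it vanishes at $(1,\delta)$ thus form a proper, possibly empty, affine subspace. There are finitely many choices of $s$, $c_0,\dots,c_{s-1}$, $c$ and $c'$. At time $\ell$ the controller can therefore select, as a function of $(\Gamma,\zeta)$, a vector $\delta$ with $\|\delta\|\le\varepsilon\|\zeta\|$ such that none of the maps \eqref{eq:sep} vanishes at $(1,\delta)$. From now on $\lambda=1$.

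\emph{Implementation.} We show by induction that, at time $\ell+s$, the controller knows $c_0,\dots,c_{s-1}$, the true window lies in the belief of $q_s$, and the true record is $z_s$. This holds for $s=0$. Given it for $s$, the controller applies $u_s$. The true edge belongs to some move $c_s$ at $q_s$. The controller then observes the label of $c_s$ and the record $F_{c_s}(z_s,u_s)$. By the choice of $\delta$, no other move produces both, so $c_s$ is identified and the induction continues.

\emph{Estimates.} Let $\bar z_s$ solve \eqref{eq:probe} along the same moves, with $\lambda=1$ and $\delta=0$. By Lemma~\ref{lem:finite}, $q_s\in\cQ_*$ for $s\ge\tau$. Lemma~\ref{lem:arena}(i) then gives $\bar z_J\in E_0(q_J)$, and so
\[
x(T)=H_{v(T)}z_J=H_{v(T)}(z_J-\bar z_J).
\]
Every $F_c$ is a restriction of one of finitely many maps $F_e$, and only finitely many $K_q$ are nonzero. Hence there is a constant $\gamma_1$, independent of $\varepsilon$, $x_0$ and $\sigma$, such that for $s\le J$
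\[
\|\zeta\|\le\gamma_1\|x_0\|,\qquad\|\bar z_s\|\le\gamma_1\|\zeta\|,\qquad\|z_s-\bar z_s\|\le\gamma_1\|\delta\|\le\gamma_1\varepsilon\|\zeta\|.
\]
There are also finitely many maps $H_v$. We conclude that $\|x(t)\|\le\gamma\|x_0\|$ for $t\le T$ and $\|x(T)\|\le\gamma\varepsilon\|x_0\|$, with $\gamma$ independent of $\varepsilon$, $x_0$ and $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
$(iii)\Rightarrow(ii)$. This is Lemma~\ref{lem:probe}, and the bound on $T$ follows from $p\le d|\cQ_*|$. Under state feedback, $\ell=0$, $d=n$, $|\cV|=M$ and $\tau=nM$.

$(ii)\Rightarrow(i)$. This is Fact~\ref{fact:restart}.

$(i)\Rightarrow(iii)$. By Lemma~\ref{lem:recon} there is a reconstruction horizon. Fix any such $\ell$. By Lemma~\ref{lem:arena}(ii), every arena is full. Consider first the arena whose nodes are the windows $v$, with belief $\{v\}$ and subspace $Z_v$, and whose moves are the single edges. Given $\sigma$ and $x_0$, apply zero input for $\ell$ steps and then the inputs $K_{v(t)}z(t)$ of Lemma~\ref{lem:arena}(i). The state is zero at time $\ell+d|\cV|=\kappa$, which proves \eqref{eq:NC}. By Lemma~\ref{lem:finite}, $\cQ_*$ is then an arena, so it is full as well.

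Finally, under (H1) or (H2), Theorem~\ref{thm:linear} shows that (i) implies FTS by a linear controller. Conversely, FTS implies (ii) by Theorem~\ref{thm:fts}.
\end{proof}

\begin{rem}
The definitions in \cite{Source} use static feedback. Under (H2), either of the two properties considered there implies (i), and Theorem~\ref{thm:linear} then gives a static linear feedback that has both. Thus \cite[Theorem~4]{Source} is a special case of the results above.
\end{rem}

\begin{cor}\label{cor:decide}
For systems \eqref{eq:sys} with rational matrices, it is decidable whether $\rho_*=0$, and it is decidable whether the system is FTS.
\end{cor}
\begin{proof}
As in \cite{JKH}, run two searches in parallel, one for a reconstruction horizon and one for a word as in Lemma~\ref{lem:recon}(ii). Exactly one succeeds. If it is the second, both answers are negative. Otherwise, statement (iii) of Theorem~\ref{thm:main} takes finitely many operations on rational subspaces. By \eqref{eq:proj}, the sets in \eqref{eq:W} are computable as Boolean combinations of rational subspaces. Equality of two such sets is tested by writing their symmetric difference as a union of cells, since cells are nonempty. So $\bar p$ can be found and Theorem~\ref{thm:fts} applied.
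\end{proof}

\section{Illustrative Examples}\label{sec:ex}

The first example shows that AFTS cannot be replaced by FTS in Theorem~\ref{thm:main} when either half of (H2) is dropped. The second concerns the size of $T$, and the third the assumption of a finite graph.

\begin{myexample}[Zero rate without finite-time convergence]\label{ex:gap}
Let $\sigma(t)\in\{-1,1\}$ be arbitrary, let $h$ be constant, and consider
\[
a^+=b+\sigma g+u_1,\qquad b^+=\sigma a,\qquad g^+=\sigma u_2,\qquad y=(a,g).
\]
The static output feedback $u_1=-g/\varepsilon$, $u_2=\varepsilon a$ gives $g(t)=\varepsilon b(t)$ for $t\ge1$. From then on $a^+=\varepsilon\sigma b$ and $b^+=\sigma a$. So the rate $\sqrt\varepsilon$ is attainable, and $\rho_*=0$.

Now take any controller. Suppose that $\sigma(0),\dots,\sigma(t-1)$ have been fixed and that $y(t)\ne0$. Then $u(t)$ is determined, and one of three cases occurs.
\begin{itemize}
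\item If $g(t)\ne0$, some value of $\sigma(t)$ gives $a(t+1)\ne0$.
\item If $u_2(t)\ne0$, then $g(t+1)\ne0$.
\item If $g(t)=u_2(t)=0$, then $a(t)\ne0$. The output $y(t+1)=(b(t)+u_1(t),0)$ does not depend on $\sigma(t)$, and hence neither does $u(t+1)$. So $a(t+2)=\sigma(t)a(t)+u_1(t+1)$ is nonzero for some value of $\sigma(t)$.
\end{itemize}
Thus, whenever $y(0)\ne0$, some signal makes $y(t)\ne0$ infinitely often. The system is not FTS.

The same happens under state feedback with constrained switching. Take the four modes $(s',s)\in\{-1,1\}^2$, the arcs $(s',s)\to(s,s'')$, a constant $h$, and
\[
a^+=s'\tilde a+sg+u_1,\qquad\tilde a^+=a,\qquad g^+=su_2,\qquad y=(a,\tilde a,g).
\]
With $b=s'\tilde a$ and $\sigma=s$ these are the previous equations. In the third case above, the extra output $\tilde a(t+1)=a(t)$ does not depend on $s(t)$. Both arguments therefore still apply, with $(a,g)\neq0$ in place of $y\ne0$.
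\end{myexample}

\begin{myexample}[Exponentially long horizons]\label{ex:long}
Assign a sign $s_j=\pm1$ to each mode, let $h$ be constant, and consider the scalar system $x^+=s_\sigma x+u$, $y=x$. Call a sign string $b_0\cdots b_{T-1}$ \emph{forbidden} if no signal in $\cS$ begins with these signs. For a forbidden string, the feedback $u(t)=b_tx(t)$ gives
\[
x(T)=x_0\prod_{t<T}(s_{\sigma(t)}+b_t)=0.
\]
If no string of length $T$ is forbidden, then against any controller the signs can be chosen successively so that $|x(t+1)|\ge|x(t)|$ for $t<T$. Hence the least $T$ in either part of Definition~\ref{def:fts} is the length of a shortest forbidden string.

By \cite[Theorem~6]{Ryzhikov}, for each $k\ge1$ there is a nondeterministic automaton with $3k+2$ states and two letters in which some string labels no path, and every such string has length at least $2^k$. Let $k\ge4$ and identify the letters with $\pm1$. Take as modes the pairs (state, next letter) that begin an infinite path, with the arcs induced by the transitions. A string that labels no path is forbidden. Conversely, a forbidden string followed by any $3k+2$ letters labels no path, because the last part of such a path would contain a cycle. The resulting scalar system has $M\le6k+4$ modes and is FTS, but it requires
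\[
T\ge2^k-3k-2.
\]
By contrast, $T\le n$ always suffices in the setting of \cite{Source}.
\end{myexample}

\begin{myexample}[Constraints not given by a finite graph]\label{ex:subshift}
Here the state and the mode are both measured, but $\cS$ is only closed and shift-invariant. Set $N_1=2$, $N_{k+1}=2^{N_k^2}$ and $\theta=\pi\sum_{k\ge1}1/N_k$. Since $N_i$ divides $N_k$ for $i\le k$,
\[
0<|\sin(N_k\theta)|\le2\pi N_k2^{-N_k^2}.
\]
Let $P_1$ be the rotation of $\R^2$ by $\theta$, and let $P_2=\mathbf e_1\mathbf e_2^\top$, where $\mathbf e_1,\mathbf e_2$ is the standard basis. Put $\omega=1^{N_1}2\,1^{N_2}2\cdots$ and $\mu_t=\|P_{\omega_{t-1}}\cdots P_{\omega_0}\mathbf e_1\|$. We have $P_2P_1^N\mathbf e_1=\sin(N\theta)\mathbf e_1$, and the first $k$ blocks of $\omega$ have total length at most $3N_k$. So $\mu_t$ is positive and non-increasing, and $\mu_{3N_k}\le2\pi N_k2^{-N_k^2}$.

The system has state $x=(\xi,a)\in\R^2\times\R^2$, input $u\in\R^2$, and four modes:
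\[
(\xi,a)^+=(P_j\xi+u,\ u)\quad(j=1,2),\qquad\qquad(\xi,a)^+=(a_{j-2}\,\mathbf e_1,\ 0)\quad(j=3,4).
\]
Call the modes $3$ and $4$ \emph{resets}. Let $\cS$ consist of the signals that, after each reset, copy $\omega$ from its beginning until the next reset, if there is one. This set is closed and shift-invariant.

Apply $u(0)=-P_{\sigma(0)}\xi(0)$ if $\sigma(0)\le2$, and zero input in all other cases. If there is no reset at time $0$ or $1$, then $x(2)=0$. Otherwise the first reset produces a state $(\lambda\mathbf e_1,0)$ with $|\lambda|\le\|x_0\|$. That state evolves along $\omega$ until a further reset, if any, sends it to zero. Thus $\|x(t)\|\le\|x_0\|$ for all $t$, and $\|x(t)\|\le\mu_{t-2}\|x_0\|$ for $t\ge2$. Restarting this controller every $3N_k+2$ steps attains the rate $\mu_{3N_k}^{1/(3N_k+2)}$, which tends to $0$. Hence $\rho_*=0$.

On the other hand, fix $x_0=(\mathbf e_1,0)$ and any controller. Let the signal follow $\omega$ as long as the input is zero. As soon as some $u_i(t)\ne0$, choose $\sigma(t+1)=2+i$, which gives $x(t+2)=(u_i(t)\mathbf e_1,0)$, and start again. The state never vanishes, so the system is not FTS.

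It is not AFTS either. For this $x_0$ and a fixed $T$, a controller amounts to one input vector for each admissible string of at most $T$ modes. The finite family of terminal states is an affine function of these vectors. Its range is closed and, as just shown, does not contain zero. So the terminal states cannot all be made arbitrarily small.
\end{myexample}

\section{Conclusions}\label{sec:concl}

For switching constrained by a finite graph, with noise-free outputs and any labelling of the modes, a zero minimal growth rate is equivalent to almost fixed-time stabilizability. It is equivalent to exact fixed-time stabilizability under (H1) or (H2), but not in general. Each of the two properties is characterized by a terminating geometric recursion and is decidable for rational data.

The general controllers constructed here may be discontinuous and rely on exact measurements, and we make no claim about their robustness to noise. We also have no explicit bound on the index $\bar p$ in Theorem~\ref{thm:fts}. The exact complexity of the two decision problems remains open, as does the existence of a version of Example~\ref{ex:subshift} with rational matrices.

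\begin{thebibliography}{99}

\bibitem{Source}
Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems.
arXiv:2604.26455, 2026.

\bibitem{LimaConvex}
T.~Alves Lima, M.~Della Rossa, and A.~Girard.
Feedback stabilization of switched systems under arbitrary switching: A convex characterization.
arXiv:2506.03759, 2025.

\bibitem{LimaMemory}
T.~Alves Lima, M.~Della Rossa, and A.~Girard.
Feedback stabilization of switched systems: Memory is not needed.
arXiv:2605.19709, 2026.

\bibitem{BabaaliPath}
M.~Babaali and M.~Egerstedt.
Pathwise observability and controllability are decidable.
In \emph{IEEE Conference on Decision and Control}, 2003.

\bibitem{BabaaliObs}
M.~Babaali and M.~Egerstedt.
Observability of switched linear systems.
In \emph{Hybrid Systems: Computation and Control}, 2004.

\bibitem{Baglietto}
M.~Baglietto, G.~Battistelli, and P.~Tesi.
Discerning controllers for switching linear systems: Existence and genericity.
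\emph{Automatica}, 50, 2014.

\bibitem{Furstenberg}
H.~Furstenberg.
\emph{Recurrence in Ergodic Theory and Combinatorial Number Theory}.
Princeton University Press, 1981.

\bibitem{Hu}
J.~Hu, J.~Shen, and D.~Lee.
Resilient stabilization of switched linear control systems against adversarial switching.
\emph{IEEE Transactions on Automatic Control}, 62, 2017.

\bibitem{Jungers}
R.~M. Jungers.
\emph{The Joint Spectral Radius: Theory and Applications}.
Springer, 2009.

\bibitem{JKH}
R.~M. Jungers, A.~Kundu, and W.~P.~M.~H. Heemels.
Observability and controllability analysis of linear systems subject to data losses.
arXiv:1609.05840, 2016.

\bibitem{LeeDullerud}
J.-W. Lee and G.~E. Dullerud.
Uniform stabilization of discrete-time switched and Markovian jump linear systems.
\emph{Automatica}, 42, 2006.

\bibitem{Philippe}
M.~Philippe, G.~Mill\'erioux, and R.~M. Jungers.
Deciding the boundedness and dead-beat stability of constrained switching systems.
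\emph{Nonlinear Analysis: Hybrid Systems}, doi:10.1016/j.nahs.2016.03.001, 2016.

\bibitem{Radjavi}
H.~Radjavi and P.~Rosenthal.
\emph{Simultaneous Triangularization}.
Springer, 2000.

\bibitem{Reif}
J.~H. Reif.
The complexity of two-player games of incomplete information.
\emph{Journal of Computer and System Sciences}, 29, 1984.

\bibitem{Rutledge}
K.~Rutledge and N.~Ozay.
Belief-prefix control for autonomously dodging switching disturbances.
In \emph{European Control Conference}, 2020.

\bibitem{Ryzhikov}
A.~Ryzhikov.
On shortest products for nonnegative matrix mortality.
In \emph{Reachability Problems}, 2024. Theorem numbering as in arXiv:2405.19622.

\bibitem{Weiss}
G.~Weiss.
State nullification of switched systems by linear output feedback.
In \emph{Hybrid Systems: Computation and Control}, LNCS 4416, pages 775--778, 2007.

\end{thebibliography}

\end{document}
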